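# Beyond Submodularity in Sensor Placement: Breaking the One-Half Barrier for Noisy, Gaussian and Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to place $k$ sensors is to maximize the mutual information between the chosen and the remaining locations. This objective is symmetric and submodular, but not monotone. For general functions of this kind, no algorithm making polynomially many value queries beats the ratio $1/2$ by a constant. We prove that this barrier does not apply to mutual information in three families of models:

- arbitrary discrete fields observed through noise with likelihood ratios at most $\Lambda$;
- Gaussian processes with scalar sensors and any prior over their parameters;
- linear sources over finite fields.

One randomized polynomial-time algorithm, which sees the model only through entropy queries, selects at most $k$ sensors and achieves the ratio $1/2+c$. The constant $c>0$ depends only on $\Lambda$ in the first family and is absolute in the other two. It is extremely small, so the result is a separation rather than a practical guarantee. The main tool is a Poincaré-type inequality for conditional mutual information, which holds in these families and does not follow from submodularity.

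**Keywords:** sensor placement, mutual information, information inequalities, submodularity, Max-Cut

## 1. Introduction

A monitoring network should tell us as much as possible about the places where it has no sensors. Caselton and Zidek (1984) expressed this goal as maximizing the mutual information between instrumented and uninstrumented locations. Krause, Singh and Guestrin (2008) used the submodularity of this criterion to prove a $(1-1/e)$ guarantee, up to an additive error, for greedy selection in Gaussian processes (GPs). Their proof needs a discretization fine enough to make the criterion approximately monotone.

On a given set of locations, approximate monotonicity can fail. One is then left with two properties that hold for every distribution: symmetry and submodularity. The best published ratio for such functions under a budget is $0.432$ (Feldman, 2017). These properties also impose a ceiling, since any ratio $1/2+\varepsilon$ requires exponentially many value queries (Feige, Mirrokni and Vondrák, 2011).

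Is this ceiling a fact about information, or only about submodularity? For monotone objectives the distinction does not affect the worst-case ratio, because coverage functions are entropies and are already hard to approximate beyond $1-1/e$ (Feige, 1998). We show that it does affect the criterion of Caselton and Zidek.

The lower bound of Feige et al. takes the cut function of a complete bipartite graph and perturbs it so that queries do not reveal the two sides. Cut functions are mutual informations. We prove that, in the models we study, the perturbation is impossible. If a random half of the locations collects only about half of the optimal information, then pairwise conditional informations reveal the underlying graph.

Our contributions are the following.

- We prove an inequality for conditional mutual information in noisy, Gaussian and linear models, which are defined in Section 2.2 (Theorem 1).
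- We show that, in these models, an instance on which a random half is close to a $1/2$-approximation is uniformly close to a computable graph cut function (Theorem 3).
- We obtain the ratio $1/2+c$ in these models for every budget, with no monotonicity or discretization assumption (Theorem 8). This includes the Bayesian objective that Krause et al. use for uncertain GP parameters.

We do not recover the ratio $1-1/e$, and we do not cover arbitrary noiseless distributions.

Section 2 defines the models. Section 3 presents the inequality, and Section 4 the algorithm. Sections 5 and 6 discuss related work and open questions. Appendix A contains the proofs.

## 2. Models and Objective

### 2.1 The Mutual Information Criterion

Let $V$ be a set of $n$ locations with random variables $(X_v)_{v\in V}$, and let $\mathcal S\subseteq V$ be the candidate locations. The joint law may depend on a random parameter $\Theta$. We write $H(A)=H(X_A\mid\Theta)$ for the entropy, or differential entropy, and assume that it is finite. Conditional entropies $H(A\mid K)$ and informations $I(A;B\mid K)$ are also conditioned on $\Theta$. The *total correlation* is
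$$\mathrm{TC}(B\mid K)=\sum_{j\in B}H(j\mid K)-H(B\mid K).$$

For a budget $k\ge1$, the objective and its optimum are
$$f(A)=I(A;V\setminus A),\qquad \mathrm{OPT}=\max\{f(A):A\subseteq\mathcal S,\ |A|\le k\}.$$
The algorithm has an oracle for $H$ and no other access to the model.

### 2.2 Three Families of Models

We call a model *admissible with constant $\kappa$* if, given $\Theta$, it almost surely belongs to one of the following families.

- **Noisy** ($\kappa=2\Lambda$). The variables take finitely many values. For every $j\in\mathcal S$, every value $a$, and all possible values $z,z'$ of the other variables,
$$\Pr(X_j=a\mid X_{V\setminus j}=z)\le\Lambda\Pr(X_j=a\mid X_{V\setminus j}=z').$$
- **Gaussian** ($\kappa=9/2$). The variables are jointly Gaussian and nondegenerate, and $X_j$ is scalar for $j\in\mathcal S$.
- **Linear** ($\kappa=1$). Each variable is a linear image, of any dimension, of one uniform vector over a finite field.

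The noisy family contains every latent field read through independent finite-output channels whose likelihood ratios are at most $\Lambda$. The dependence within the latent field is unrestricted. In the Gaussian family, neither the covariances nor the prior on $\Theta$ are restricted.

We will sometimes *merge* a set of locations into a single non-candidate location. This preserves admissibility.

### 2.3 The Multilinear Extension

A *$t$-sample* $A_t$ contains each element of $A$ independently with probability $t$. For $x\in[0,1]^V$, let $F(x)$ be the expectation of $f$ on a set that contains each $i$ independently with probability $x_i$. Write $\bar x=\mathbf 1-x$, and let $\vee$ denote the coordinatewise maximum.

The following standard facts hold for every symmetric submodular $f$ with $f(\emptyset)=0$.

- **(F1)** Each $\partial_iF$ is nonincreasing in every coordinate. Thus $F$ is concave along nonnegative directions.
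- **(F2)** We have $\partial_iF(\bar x)=-\partial_iF(x)$. Hence $\partial_iF\ge0$ on $[0,\frac12]^V$, and $|\partial_iF|\le f(\{i\})$ everywhere.
- **(F3)** We have $F\ge0$. By concavity, moving each coordinate at most a fraction $s$ of the way to $0$ retains at least a fraction $1-s$ of the value. The same holds for moving towards $1$.

In particular, $F(\frac12\mathbf 1)\ge F(\frac12\mathbf 1_A)\ge\frac12f(A)$ for every $A$. All constants hidden by $\mathcal O(\cdot)$ are absolute.

## 3. An Information Inequality

### 3.1 The Inequality

Suppose that a random subset of $A$ is informative about the variables in $B$. Our inequality says that individual members of $A$ must account for this information, unless two independent subsets can carry the same information.

**Theorem 1** *Consider an admissible model with constant $\kappa$. Let $A,B,K$ be disjoint, with $B\subseteq\mathcal S$, and let $C,D$ be independent $t$-samples of $A$. Put*
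$$\Gamma=\sum_{j\in B}\mathbb E\,I(j;C\mid K),$$
$$\mathcal R=\mathrm{TC}(B\mid K)+\mathbb E\,I(B;C\cap D\mid K)+\mathbb E\,I\big(C\setminus D;D\setminus C\mid K\cup(C\cap D)\big).$$
*Then*
$$\Gamma\le t\sum_{i\in A}\sum_{j\in B}\mathbb E\,I\big(i;j\mid K\cup(C\setminus i)\big)+\kappa\sqrt{\Gamma\mathcal R}.\tag{1}$$

The coefficient of the double sum does not depend on $\kappa$. This is essential, because we will need that sum to account for almost all of the information.

### 3.2 Extremal Instances Are Graph Cuts

Call a partition $V=P\sqcup N$ *$\varepsilon$-extremal* if
$$F(\tfrac12\mathbf 1)\le\tfrac12f(P)+\varepsilon .$$
Submodularity alone shows that each side of such a partition is nearly independent.

**Lemma 2** *Let $(P,N)$ be $\varepsilon$-extremal. In each statement, the arguments of an entropy or information are disjoint.*

*(a) If $S,S'$ lie on the same side, then $I(S;S'\mid K)\le16\varepsilon$.*

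*(b) If $S$ lies on one side and $0<s\le1$, then*
$$0\le\mathbb E H(S_s\mid K)-sH(S\mid K)\le16\varepsilon,\qquad \mathbb E\,\mathrm{TC}(S\setminus S_s\mid K\cup S_s)\le16\varepsilon/s.$$

*(c) Let $A\subseteq N$ and $B\subseteq P$. Up to errors $\mathcal O(\varepsilon)$, the quantity $I(A;B)$ is unchanged by conditioning, is additive when either argument is split in two, and satisfies $\mathbb E\,I(A_s;B_{s'})=ss'I(A;B)$.*

*(d) For every $Z\subseteq V$,*
$$f(Z)=I(Z\cap P;N\setminus Z)+I(P\setminus Z;Z\cap N)\pm\mathcal O(\varepsilon).$$

The lemma gives no way to find the partition. For that, fix $0<t_0\le1/6$ and define the *information graph* on $V$ by
$$w_{ij}=\mathbb E\,I\big(i;j\mid(V\setminus\{i,j\})_t\big),\qquad t=t_0(1+u_1+u_2),$$
where $u_1,u_2$ are independent and uniform on $[0,1]$. Let $\mathrm{cut}_w(Z)$ be the weight of the edges leaving $Z$.

**Theorem 3** *Suppose that an admissible model has a $t_0^3$-extremal partition $(P,N)$ with $P\subseteq\mathcal S$, in units in which $f(P)\le1$. Then the information graph has total weight $f(P)\pm\mathcal O(t_0)$, and*
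$$|f(Z)-\mathrm{cut}_w(Z)|=\mathcal O(\kappa\sqrt{t_0})\qquad\text{for every }Z\subseteq V.$$

## 4. Approximation Algorithm

A random half of the locations usually exceeds the budget. We therefore search for a fractional placement. Either this search beats $1/2$, or it leads to a set of candidates on which Theorem 3 applies.

### 4.1 Affine Upper Bounds

Let $\mathcal P$ consist of the vectors $p\in[0,1]^V$ supported on $\mathcal S$ with $\sum_ip_i\le k$. Given $p\in\mathcal P$, set
$$y=\min(p,\tfrac12),\qquad T=\{i:p_i>\tfrac12\},\qquad L=V\setminus T,\qquad x=p|_L.$$
Define $\psi(U)=F(\frac12\mathbf 1_U)$, which is monotone and submodular. For $Z\subseteq L$, define
$$g(Z)=F(\tfrac12\mathbf 1_T+\mathbf 1_Z)-\psi(T).$$
Then $g$ is symmetric and submodular on $L$, with $g(\emptyset)=0$. Its multilinear extension $G$ satisfies $F(y)=\psi(T)+G(x)$.

For a threshold $0\le\lambda<1$, let $x^\lambda$ retain the coordinates of $x$ that are at most $\lambda$ and set the others to zero. Define an affine function of $z\in[0,1]^L$ by
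$$M_\lambda(z)=G(x)+\int_0^1\Big[\sum_{i\in L}z_i\bar x_i\,\partial_iG\big(sx+(1-s)x^\lambda\big)+\sum_{i:\,x_i>\lambda}\bar z_ix_i\,\partial_iG(s\bar x)\Big]ds .$$
Finally, put $c_{ij}=-\partial_i\partial_jG\ge0$ and
$$\mathcal E=\frac14\sum_{i,j\in L}(x_i-x_j)^2\int_0^1\!\!\int_0^1c_{ij}(rx+u\bar x)\,dr\,du .$$

**Lemma 4** *The following statements hold.*

*(a) For $Z\subseteq V$, we have $g(Z\cap L)\le f(Z)\le2\psi(T)+g(Z\cap L)$.*

*(b) For $Z\subseteq L$, we have $(1-\lambda)g(Z)\le M_\lambda(\mathbf 1_Z)$.*

*(c) We have $M_0(x)=2G(x)-\mathcal E$.*

### 4.2 The Algorithm

The algorithm takes a sufficiently large integer $m$. Set
$$\eta=1/m,\qquad \sigma_l=\eta^{(m+1)4^l}\ \ (0\le l\le m),\qquad \delta=\sigma_m/4,\qquad \mathcal L=\{\sigma_l^2:0\le l<m\}.$$
Let $f_{\max}=\max_{i\in\mathcal S}f(\{i\})$. We assume $f_{\max}>0$, since otherwise $\mathrm{OPT}=0$.

**Algorithm 1.** Start with $p=0$, and repeat the following steps $\lceil nk/\delta^2\rceil+1$ times.

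1. Apply randomized pipage rounding to $y$, and store the resulting placement.
2. Sample $U_0$ with independent inclusion probabilities $2y_i$. Among the sets with $U_0\subseteq U\subseteq\mathcal S$, find one that minimizes the submodular function $\psi(U)+\sqrt\eta\,f(U)$.
3. Merge $V\setminus U$ into one node, and form the information graph with $t_0=\eta^{1/7}$. Replace the merged node by $mk$ copies that share its edge weights equally. Find a $0.85$-approximate maximum cut with exactly $k$ nodes on one side. Store the members of $U$ on that side.
4. If some $\lambda\in\mathcal L$ has $M_0(x)-M_\lambda(x)>4\lambda F(y)$, choose it. Otherwise choose $\lambda=0$. Add $\frac{\delta}{nf_{\max}}\nabla M_\lambda$ to the coordinates of $p$ in $\mathcal S\cap L$, and project onto $\mathcal P$.

Return the best stored placement.

Step 1 gives a feasible set of expected value at least $F(y)$ (Ageev and Sviridenko, 2004; Calinescu et al., 2011). Step 2 takes polynomial time (Schrijver, 2000).

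### 4.3 An Approximation Bound

The next lemma describes what happens when the affine bounds are nearly tight. Adding the current fractional solution to half of the optimum then gains almost nothing.

**Lemma 5** *Let $P\subseteq L$ have $g(P)\le1$. Suppose that*
$$M_0(\mathbf 1_P)-g(P)\le\sigma_m,\qquad \mathcal E\le\sigma_m,\qquad M_0(x)-M_\lambda(x)\le3\lambda\quad\text{for all }\lambda\in\mathcal L.$$
*Then $G(x\vee\frac12\mathbf 1_P)\le\frac12g(P)+\mathcal O(\eta)$.*

In this situation, Step 2 finds an extremal instance that retains almost all of the optimal value.

**Lemma 6** *Let $P\subseteq\mathcal S$ have $f(P)=1$. Suppose that $F(y)\ge\frac12-\mathcal O(\eta)$ and $F(y\vee\frac12\mathbf 1_P)\le\frac12+\mathcal O(\eta)$. With probability at least $1/2$, Step 2 returns a set with*
$$\psi(U)\le\tfrac12+\mathcal O(\sqrt\eta),\qquad f(P\cap U)\ge1-\mathcal O(\sqrt\eta).$$
*This remains true if the minimization has additive error $\eta$.*

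Step 3 uses the following result, which builds on Raghavendra and Tan (2012).

**Theorem 7 (Makarychev, Pittu and Vakilian, 2025, Theorem 4)** *Given a graph with nonnegative weights and at least $2k$ nodes, a randomized polynomial-time algorithm finds a set of $k$ nodes whose expected cut weight is at least $0.858-\varepsilon$ times the maximum over such sets, for any fixed $\varepsilon>0$.*

Combining these results gives our main theorem.

**Theorem 8** *For every $\kappa\ge1$, there are a constant $c(\kappa)>0$ and a randomized polynomial-time algorithm with the following property. Given any budget $k$ and an entropy oracle for an admissible model with constant at most $\kappa$, it returns $A\subseteq\mathcal S$ with $|A|\le k$ such that, with probability at least $0.9$,*
$$f(A)\ge\big(\tfrac12+c(\kappa)\big)\mathrm{OPT}.$$

The proof gives $c(\kappa)=\exp(-\exp(\mathcal O(\kappa^{14})))$. Most of this loss comes from handling the budget.

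**Corollary 9** *For admissible models with $k=|\mathcal S|$, one can take $c(\kappa)=\Omega(\kappa^{-6})$.*

**Corollary 10** *There is no $\kappa$ for which (1) holds for every monotone submodular function $H$. Thus (1) is not a consequence of the Shannon inequalities.*

## 5. Related Work

### 5.1 Optimization Techniques

Krause et al. (2008) analyze both a known GP and a prior over GPs, assuming approximate monotonicity. Without that assumption, the ratio $(1-e^{-2})/2$ follows from Feldman (2017). Chen and Kuhnle (2026) obtain the same ratio by greedy selection with pruning. Feldman also extends the $1/2$ oracle lower bound to every fixed rational budget fraction.

For graph cuts, semidefinite programming passes $1/2$ (Goemans and Williamson, 1995). It does so under a budget as well, by Theorem 7. These algorithms are given the graph. Our task is to show that a suitable graph exists in the hardest instances and can be recovered from entropies.

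The interpolation in Lemma 4 is a continuous form of the double greedy analysis of Buchbinder et al. (2015). Averaging gradients along a ray is related to the non-oblivious search of Filmus and Ward (2014). Step 4 is online gradient ascent (Zinkevich, 2003). Lemmas 2, 4, 5 and 6 use only symmetry and submodularity, so they cannot pass $1/2$ by themselves.

### 5.2 Information Inequalities

Linear ranks and entropies satisfy inequalities beyond submodularity (Ingleton, 1971; Zhang and Yeung, 1998). The conditional copy in our proof of Theorem 1 is Zhang and Yeung's device. We combine it with the Efron–Stein inequality and the subadditivity of entropy on product spaces (Boucheron, Lugosi and Massart, 2013).

Theorem 3 resembles the theorem of Friedgut, Kalai and Naor (2002), in which near equality in a Poincaré inequality forces a simple structure. Iyer (2026) gives entropic representations of several common submodular objectives, including coverage and graph cuts. Our result points the other way: the functions behind the $1/2$ lower bound cannot be realized by admissible models with bounded $\kappa$.

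## 6. Future Work

The main open question is the optimal ratio. Linear models include coverage: let one non-candidate hold a collection of independent bits, and let each candidate hold a subset. Hence $1-1/e$ cannot be exceeded in that family unless $\mathrm P=\mathrm{NP}$ (Feige, 1998). We do not know whether it can be attained.

It is also open whether (1) holds with an absolute constant for every distribution. If it does, our algorithm extends unchanged to all of them.

## 7. Conclusions

For noisy, Gaussian and linear models, mutual information can be approximated strictly better than a general symmetric submodular function, even when the algorithm can only query entropies. The reason is inequality (1), which forces the hardest instances to reveal a graph whose cuts approximate the objective.

## Appendix A. Proofs

**Proof [Theorem 1]** Given $C$, draw $\tilde X_B$ from the conditional law of $X_B$ given $(X_C,X_K,\Theta)$, conditionally independently of $X_V$. Put
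$$J_j(C)=I(j;C\mid K),\qquad \tilde J_j(C,D)=I(\tilde X_j;X_D\mid X_K,\Theta).$$
Data processing gives $\tilde J_j(C,D)\le J_j(C)$. The variables $\tilde X_B$ and $X_B$ have the same joint law with $(X_C,X_K,\Theta)$. Subadditivity, the chain rule and data processing therefore give
$$\begin{aligned}\sum_{j\in B}\tilde J_j&\le\mathrm{TC}(B\mid K)+I(\tilde X_B;X_D\mid X_K,\Theta)\\&\le\mathrm{TC}(B\mid K)+I(B;C\cap D\mid K)+I\big(C\setminus D;D\setminus C\mid K\cup(C\cap D)\big).\end{aligned}$$
Thus $\sum_j\mathbb E\tilde J_j\le\mathcal R$. By Cauchy–Schwarz over $j$ and $\Theta$, it suffices to fix both and prove
$$\mathbb EJ\le t\sum_{i\in A}\mathbb E\big[J(C\cup i)-J(C\setminus i)\big]+\kappa\sqrt{\mathbb EJ\cdot\mathbb E\tilde J}.\tag{2}$$

*Noisy models.* Let $\mu_C$ be the posterior of $X_j$ given $(X_C,X_K)$. Put $\mu=\mu_\emptyset$ and $\bar\mu=\mathbb E_C\mu_C$. Fix the outcome of $X_V$, apply subadditivity of entropy to each function $C\mapsto\mu_C(a)$, and sum over $a$. The term for coordinate $i$ is the expectation of
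$$\min_{\mu'}\big\{t\,\mathrm{KL}(\mu_{C\cup i}\|\mu')+(1-t)\,\mathrm{KL}(\mu_{C\setminus i}\|\mu')\big\}.$$
Choosing $\mu'=\mu_{C\setminus i}$ yields
$$\mathbb E_C\mathrm{KL}(\mu_C\|\mu)-\mathrm{KL}(\bar\mu\|\mu)=\mathbb E_C\mathrm{KL}(\mu_C\|\bar\mu)\le t\sum_i\mathbb E_C\mathrm{KL}(\mu_{C\cup i}\|\mu_{C\setminus i}).$$
After averaging over outcomes, it remains to bound $\mathbb E\,\mathrm{KL}(\bar\mu\|\mu)$.

Use the inner product $\langle u,v\rangle=\sum_au(a)v(a)/\mu(a)$ on the support of $\mu$. Since $\mathrm{KL}\le\chi^2$,
$$\mathbb E\,\mathrm{KL}(\bar\mu\|\mu)\le\mathbb E\langle\mu_C-\mu,\mu_D-\mu\rangle=\mathbb E\langle\tilde\mu-\mu,\mu_D-\mu\rangle.$$
Here $\tilde\mu=\mathbb E[\mu_C\mid X_D,X_K]$, taken for fixed $C,D$, is the posterior of $\tilde X_j$.

All these posteriors are mixtures of the laws of $X_j$ given $X_{V\setminus j}$. Each such mixture $\mu'$ satisfies $\mu'\le\Lambda\mu$. Since $(u\log u)''\ge1/\Lambda$ on $(0,\Lambda]$, it follows that $\|\mu'-\mu\|^2\le2\Lambda\,\mathrm{KL}(\mu'\|\mu)$. Cauchy–Schwarz now gives (2) with $\kappa=2\Lambda$.

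*Gaussian models.* Replace all variables by their residuals given $X_K$, and normalize $X_j$ to unit variance. Let $\Pi_C$ be the orthogonal projection onto the span of $X_C$. Put $u_C=\Pi_CX_j$, $\rho_C=\|u_C\|^2$ and $\omega(z)=z/(2(1-z))$. Then
$$J(C)=-\tfrac12\log(1-\rho_C)=\tfrac12\rho_C+\int_0^1\mathbf 1[\rho_C>z]\,\omega(z)\,dz,$$
$$\tilde J(C,D)=-\tfrac12\log\big(1-\|\Pi_Du_C\|^2\big).$$
Apply the Efron–Stein inequality to $u_C$ and to each indicator, using $\|u_{C\cup i}-u_{C\setminus i}\|^2=\rho_{C\cup i}-\rho_{C\setminus i}$. With $\bar u=\mathbb Eu_C$ and $q_z=\Pr(\rho_C>z)$, we obtain
$$\mathbb EJ-t\sum_i\mathbb E\big[J(C\cup i)-J(C\setminus i)\big]\le\tfrac12\|\bar u\|^2+\int_0^1q_z^2\,\omega(z)\,dz.$$

We bound the right side in three parts. First,
$$\|\bar u\|^2=\mathbb E\langle\Pi_Du_C,u_D\rangle\le2\sqrt{\mathbb E\tilde J\cdot\mathbb EJ}.$$
Second, $\mathbb E\rho_C=\langle\bar u,X_j\rangle\le\|\bar u\|$, so
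$$\int_0^{4/5}q_z^2\,\omega(z)\,dz\le\tfrac54\mathbb E\min(\rho_C,\rho_D)^2\le\tfrac54(\mathbb E\rho_C)^2\le\tfrac54\|\bar u\|^2.$$
Third, the triangle inequality through $X_j$ gives
$$1-\|\Pi_Du_C\|^2\le1-\rho_C+\|u_C-u_D\|^2\le5\big(1-\min(\rho_C,\rho_D)\big).$$
Consequently,
$$\int_{4/5}^1q_z^2\,\omega(z)\,dz\le\mathbb E\big(\min(J(C),J(D))-\tfrac12\log5\big)_+\le\mathbb E\tilde J.$$
Since $\mathbb E\tilde J\le\mathbb EJ$, these bounds give (2) with $\kappa=9/2$.

*Linear models.* Identify each variable with its space of linear forms, modulo the span of $X_K$, and take logarithms to the base of the field size. Let $Y_C$ be the intersection of the space of $X_j$ with the span of $X_C$. Then $J(C)=\dim Y_C$. The forms in $Y_C$ take the same values on $\tilde X_j$ as on $X_j$, so $\tilde J(C,D)\ge\dim(Y_C\cap Y_D)$.

Change $C$ into $D$ one coordinate at a time, and call the current set $R$. The dimension of $Y_C\cap Y_R$ decreases only when some $i$ is removed, and then by at most $J(R)-J(R\setminus i)$. Element $i$ is removed with probability $t(1-t)$, and the other coordinates of $R$ form an independent $t$-sample. Hence
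$$\mathbb EJ-\mathbb E\tilde J\le t\sum_i\mathbb E\big[J(C\cup i)-J(C\setminus i)\big],$$
which implies (2) with $\kappa=1$. ∎

**Proof [Lemma 2]** For a submodular function $h$ on a set $W$, let
$$\operatorname{def}(h)=\mathbb Eh(W_{1/2})-\tfrac12\big(h(\emptyset)+h(W)\big)\ge0.$$
For every $S\subseteq W$,
$$0\le h(S)+h(W\setminus S)-h(\emptyset)-h(W)\le4\operatorname{def}(h).\tag{3}$$
Indeed, the middle expression is symmetric and submodular, vanishes at $\emptyset$, and has mean $2\operatorname{def}(h)$ on a random half.

For $R\subseteq N$, put $h(R)=\mathbb Ef(P_{1/2}\cup R)$. Let $d(R)$ be the value of $\operatorname{def}$ for the function $f(\cdot\cup R)$ on $P$. Both $h(\emptyset)$ and $h(N)$ are at least $f(P)/2$, so $\operatorname{def}(h)\le\varepsilon$. By (3) and submodularity,
$$\begin{aligned}d(R)+d(N\setminus R)&\le h(\emptyset)+h(N)+4\operatorname{def}(h)-f(P)\\&=2F(\tfrac12\mathbf 1)+2\operatorname{def}(h)-f(P)\le4\varepsilon.\end{aligned}$$
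Applying (3) to $f(\cdot\cup R)$ now gives, for $S\subseteq P$,
$$I(S;P\setminus S\mid R)+I(S;P\setminus S\mid N\setminus R)\le16\varepsilon.$$
The chain rule proves (a) for the side $P$, and the other side is symmetric.

For (b), the function $\phi(s)=\mathbb EH(S_s\mid K)$ is concave and vanishes at zero. By (a),
$$0\le\phi(s)-s\phi(1)\le\phi(s)+\phi(1-s)-\phi(1)\le16\varepsilon.$$
The expected total correlation equals $(1-s)\phi'(s)-\phi(1)+\phi(s)$. Since $\phi'(s)\le\phi(s)/s$, this is at most $(\phi(s)-s\phi(1))/s$.

For (c), if $S\subseteq P$, then
$$I(A;B\mid K\cup S)-I(A;B\mid K)=I(S;B\mid K\cup A)-I(S;B\mid K).$$
This has absolute value at most $16\varepsilon$ by (a). The case $S\subseteq N$ is symmetric, which proves invariance under conditioning. Additivity follows from the chain rule. The sampling formula follows by applying (b) to each side in turn.

For (d), expand $I(Z;V\setminus Z)$ into four terms by the chain rule, and use (a) and (c). ∎

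**Proof [Theorem 3]** Put $\varepsilon=t_0^3$. Fix $t\in[t_0,3t_0]$, and write $w^t$ for the weights with this fixed value of $t$. Let $A\subseteq N$ and $B\subseteq P$, so that $I(A;B)\le1$.

Let $K$ be a $t$-sample of $V\setminus A$, and apply Theorem 1 to $A$, $B'=B\setminus K$ and $K$. We have
$$\sum_{j\in B'}I(j;C\mid K)=I(B';C\mid K)+\mathrm{TC}(B'\mid K)-\mathrm{TC}(B'\mid K\cup C).$$
The set $B'$ is a $(1-t)$-sample of $B$, and $C\cap D$ is a $t^2$-sample of $A$. Since $\varepsilon/t\le t^2$, Lemma 2 gives
$$\mathbb E_K\Gamma=t(1-t)I(A;B)\pm\mathcal O(t^2),\qquad \mathbb E_K\mathcal R=\mathcal O(t^2).$$
The first term on the right of (1) averages to $t(1-t)w^t(A,B)$. Apply Cauchy–Schwarz over $K$, divide by $t(1-t)$, and average over $t$. This gives
$$w(A,B)\ge I(A;B)-\mathcal O(\kappa\sqrt{t_0}).\tag{4}$$

Next, let $\phi(t)=\mathbb EH(V_t)$. Then $\phi''(t)=-2\sum_{i<j}w^t_{ij}$, while Lemma 2 gives
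$$\phi(t)=t\big(H(P)+H(N)\big)-t^2f(P)\pm\mathcal O(\varepsilon).$$
For the random $t$ in the definition of $w$, we have $\phi(3t_0)-2\phi(2t_0)+\phi(t_0)=t_0^2\,\mathbb E\phi''(t)$. The total weight is therefore $f(P)\pm\mathcal O(t_0)$.

A set $Z$ splits each of $P,N$ into two parts. Apply (4) to the four pairs of parts on opposite sides. By Lemma 2(c), their informations sum to $f(P)\pm\mathcal O(\varepsilon)$, which is within $\mathcal O(t_0)$ of the total weight. Hence all four inequalities are equalities up to $\mathcal O(\kappa\sqrt{t_0})$, and the edges within the two sides have total weight $\mathcal O(\kappa\sqrt{t_0})$. Lemma 2(d) completes the proof. ∎

**Proof [Lemma 4]** For (a), move the coordinates of $\mathbf 1_Z$ in $T$ linearly to $1/2$. At time $s$, the point lies between $\frac s2\mathbf 1_T$ and its complement. By (F1) and (F2), the absolute rate of change of $F$ is at most $\frac12\sum_{i\in T}\partial_iF(\frac s2\mathbf 1_T)$, whose integral is $\psi(T)$. Thus
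$$|f(Z)-\psi(T)-g(Z\cap L)|\le\psi(T).$$

For (b), put $a_s=sx+(1-s)x^\lambda$ and $b_s=\mathbf 1-s\bar x$. Let $o_s$ equal $b_s$ on $Z$ and $a_s$ elsewhere. Then $a_s\le o_s\le b_s$ and $o_1=x$. By (F3), $G(o_0)\ge(1-\lambda)g(Z)$. By (F1) and (F2),
$$-\frac d{ds}G(o_s)\le\sum_{i\in Z}\bar x_i\,\partial_iG(a_s)+\sum_{i\notin Z,\ x_i>\lambda}x_i\,\partial_iG(s\bar x).$$
Integration proves (b).

For (c), let $W_{ij}=\frac12\int_0^1\!\int_0^1c_{ij}(rx+u\bar x)\,dr\,du$. Integrating in one variable and using (F2) gives
$$(W\bar x)_i=\int_0^1\partial_iG(sx)\,ds,\qquad (Wx)_i=\int_0^1\partial_iG(s\bar x)\,ds\ge0.\tag{5}$$
Hence $G(x)=x^{\mathsf T}W\bar x$ and $M_0(x)-G(x)=\sum_{i,j}W_{ij}x_i\bar x_i$. Since $W$ is symmetric,
$$2G(x)-M_0(x)=\sum_{i,j}W_{ij}x_i(x_i-x_j)=\mathcal E.\qquad∎$$

**Proof [Lemma 5]** Recall that $x\le\frac12\mathbf 1$. Put
$$b_s=\mathbf 1-s\bar x,\qquad o_s=sx+(1-s)\mathbf 1_P,\qquad \varphi(s)=G(sx),\qquad \gamma(s)=G(o_s),$$
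and
$$\alpha(s)=\sum_{i\in P}\bar x_i\,\partial_iG(sx),\qquad \beta(s)=\sum_{j\notin P}x_j\,\partial_jG(s\bar x),\qquad \pi(s)=\sum_{i\in P}\partial_iG(sx).$$
These last three functions are nonincreasing. The functions $\alpha,\pi$ are nonnegative, and so is $\beta$ on $[0,\frac12]$. We have $\gamma'=-\alpha-\beta+\nu$, where
$$\nu(s)=\sum_{i\in P}\bar x_i\big[\partial_iG(sx)-\partial_iG(o_s)\big]+\sum_{j\notin P}x_j\big[\partial_jG(o_s)-\partial_jG(b_s)\big].$$
Every term of $\nu$ is nonnegative, and $\int_0^1\nu=M_0(\mathbf 1_P)-g(P)\le\sigma_m$. Since $\bar x_i\ge\frac12$,
$$\sum_{i\in P}\partial_iG(o_s)\ge\pi(s)-2\nu(s).\tag{6}$$

*Step 1: choosing scales.* By (F3), $\gamma(s)\ge(1-2s)g(P)$. Therefore
$$\int_0^s(\alpha+\beta)\le3s\qquad(\sigma_m\le s\le\tfrac12).\tag{7}$$
In particular, $0\le\beta\le3$ on this interval, and $\pi(\frac12)\le6$. By the pigeonhole principle, there are $\sigma\in\{\sigma_0,\dots,\sigma_{m-1}\}$ and $\theta\in\{\eta,\eta^2,\dots,\eta^m\}$ with
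$$\beta(\sigma^4)-\beta(\sigma)\le3\eta,\qquad \pi(1-\theta)-\pi(1-\eta\theta)\le6\eta.\tag{8}$$
Put $\lambda=\sigma^2\in\mathcal L$ and $\tau=\sigma^4$. Note that $\sigma\le\eta\theta$ and $\sigma_m\le\tau$.

*Step 2: reduction to one error term.* Let $\zeta(s)=G(sx\vee\frac12\mathbf 1_P)$, and define
$$\Delta(r)=\sum_{j\notin P}x_j\big[\partial_jG(rx)-\partial_jG(r\bar x)\big]\ge0.$$
Concavity and (6) give
$$\zeta(s)\le\varphi(s)+\sum_{i\in P}(\tfrac12-sx_i)\,\partial_iG(sx),\qquad \gamma(s)\ge\varphi(s)+(1-s)\pi(s)-2\nu(s).$$
Hence
$$2\zeta(s)\le\varphi(s)+\gamma(s)+s\sum_{i\in P}(1-2x_i)\,\partial_iG(sx)+2\nu(s).$$
On the other hand,
$$(\varphi+\gamma)'(r)=-\sum_{i\in P}(1-2x_i)\,\partial_iG(rx)+\Delta(r)+\nu(r).$$
Integrate this identity over $[0,s]$ and use $\partial_iG(rx)\ge\partial_iG(sx)$. For $s\le\sigma$, we obtain
$$2\zeta(s)-g(P)\le\int_0^\sigma\Delta+\sigma_m+2\nu(s).$$
The function $\zeta$ is concave and $\zeta(0)\ge g(P)/2$. The left side is therefore at least $s(2\zeta(1)-g(P))$. Integrating over $s\in[0,\sigma]$ gives
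$$2\zeta(1)-g(P)\le\frac2\sigma\int_0^\sigma\Delta+\frac{6\sigma_m}{\sigma^2}.\tag{9}$$
Split $\Delta=\Delta_++\Delta_-$ according to whether $x_j>\lambda$ or $x_j\le\lambda$. It remains to show that both parts have average $\mathcal O(\eta)$ on $[0,\sigma]$.

*Step 3: coordinates above $\lambda$.* For $r\le\sigma$, (F1) gives
$$\partial_jG(rx)-\partial_jG(r\bar x)\le\int_0^\tau\sum_ic_{ij}(rx+u\bar x)\,du+\big[\partial_jG(\tau\bar x)-\partial_jG(\sigma\bar x)\big].$$
By (8), the bracketed terms contribute at most $3\eta$ to $\Delta_+(r)$. If $x_j>\lambda$, then for every $i$,
$$x_j\le\frac{(x_i-x_j)^2+2x_ix_j}{\lambda}.$$
Also, by (F2),
$$\int_0^\sigma\sum_{j\notin P}\sum_ix_ix_j\,c_{ij}(rx+u\bar x)\,dr=\beta(u)-\sum_{j\notin P}x_j\,\partial_jG(\sigma x+u\bar x)\le\beta(u).$$
Using the definition of $\mathcal E$ and (7), we conclude that
$$\frac1\sigma\int_0^\sigma\Delta_+\le3\eta+\frac{4\mathcal E+6\tau}{\sigma\lambda}\le3\eta+10\sigma.$$

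*Step 4: coordinates at most $\lambda$.* Define
$$\chi(s,t)=x^\lambda\cdot\nabla G\big(s(x-x^\lambda)+tx^\lambda\big),$$
which is nonincreasing in both arguments. By (5) and $\bar x_i\ge\frac12$,
$$\begin{aligned}6\lambda\ge2\big(M_0(x)-M_\lambda(x)\big)&\ge\int_0^1x\cdot\big[\nabla G(sx)-\nabla G(sx+(1-s)x^\lambda)\big]ds\\&=G(x^\lambda)-\int_0^1\chi(s,1)\,ds\\&=\int_0^1\big[\chi(0,r)-\chi(0,1)\big]dr+\int_0^1\big[\chi(0,1)-\chi(s,1)\big]ds.\end{aligned}\tag{10}$$
Both integrands in the last line are nonnegative.

Let $r\in[0,\sigma]$ and $s\in[1-\theta,1-\theta/2]$. Then $r\le s$ and $r\bar x\le b_s$. Telescoping through $rx\le sx\le o_s\le b_s$ gives
$$\Delta_-(r)\le\big[\chi(0,r)-\chi(s,1)\big]+x\cdot\big[\nabla G(sx)-\nabla G(o_s)\big]+\nu(s).$$
Average this over $r$ and $s$. By (10), the first term contributes at most $6\lambda/\sigma+12\lambda/\theta=\mathcal O(\eta)$. The last contributes at most $2\sigma_m/\theta=\mathcal O(\eta)$.

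The middle term is nonnegative and equals $\varphi'(s)-\gamma'(s)-\sum_{i\in P}\partial_iG(o_s)$. We have $\varphi(1)=\gamma(1)$ and $(\gamma-\varphi)(1-\theta)\le\theta\pi(1-\theta)$. By (6) and (8), its integral over $[1-\theta,1]$ is at most
$$\int_{1-\theta}^1\big[\pi(1-\theta)-\pi(s)\big]ds+2\sigma_m\le12\eta\theta+2\sigma_m.$$
Its average is thus $\mathcal O(\eta)$ as well. Substitution in (9) proves the lemma. ∎

**Proof [Lemma 6]** We have $\mathbb E\psi(U_0)=F(y)$ and $\mathbb E\psi(U_0\cup P)=F(y\vee\frac12\mathbf 1_P)$. The quantities
$$\psi(U_0\cup P)-\psi(U_0)\qquad\text{and}\qquad\psi(U_0\cup P)-\tfrac12$$
are nonnegative and have expectation $\mathcal O(\eta)$. By Markov's inequality, both are $\mathcal O(\eta)$ with probability at least $1/2$. Assume this event, and put $W=U\cup P$.

Compare $U$ with $U_0$ in the minimization. Since $f(U_0)\le2\psi(U_0)$ and $\psi$ is monotone,
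$$\tfrac12-\mathcal O(\eta)\le\psi(U)\le\tfrac12+\mathcal O(\sqrt\eta).$$
Submodularity gives $\psi(W)-\psi(U)=\mathcal O(\eta)$. Comparing $U$ with $W$ then gives $f(U)\le f(W)+\mathcal O(\sqrt\eta)$.

Merge $Z=V\setminus W$ into one node. By symmetry, a random half of the merged instance has expected value $\psi(W)$. The partition with side $P$ is therefore $\mathcal O(\sqrt\eta)$-extremal. Put $P_1=P\cap U$, $P_2=P\setminus U$ and $N_0=U\setminus P$. Up to errors $\mathcal O(\sqrt\eta)$, Lemma 2(c) and (d) give
$$\begin{aligned}\psi(U)&=\tfrac12\big(1-I(P_2;Z)\big),\\ f(U)-f(W)&=I(P_2;N_0)-I(P_2;Z),\\ f(P_1)&=1-I(P_2;N_0)-I(P_2;Z).\end{aligned}$$
The first identity bounds $I(P_2;Z)$ by $\mathcal O(\sqrt\eta)$. The second then gives the same bound for $I(P_2;N_0)$. The third proves the claim. ∎

**Proof [Theorem 8]** Normalize $\mathrm{OPT}=1$, and let $P$ be an optimal placement. Then $f_{\max}\le1$. We first analyze Algorithm 1 with exact expectations.

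Suppose that some iteration has $F(y)>\frac12+\delta$. Feasible sets have value at most one, so Step 1 attains $\frac12+\frac\delta2$ with probability at least $\delta$. From now on, assume that $F(y)\le\frac12+\delta$ in every iteration.

By (F2), every gradient coordinate used in Step 4 has absolute value at most $f_{\max}$. If
$$M_\lambda(\mathbf 1_{P\cap L})-M_\lambda(x)>\delta,\tag{11}$$
then that step reduces $\|p-\mathbf 1_P\|^2$ by more than $2\delta^2/(nf_{\max})-\delta^2/n\ge\delta^2/n$. The initial squared distance is at most $k$, so (11) fails in some iteration.

That iteration has $\lambda=0$. Otherwise, Lemma 4 and the rule in Step 4 would give
$$2\psi(T)+M_\lambda(\mathbf 1_{P\cap L})\ge1-\lambda,\qquad 2\psi(T)+M_\lambda(x)<2F(y)(1-2\lambda)\le1+2\delta-2\lambda,$$
and these imply (11) because $\lambda>3\delta$.

In this iteration, Lemma 4 gives
$$1\le2\psi(T)+g(P\cap L)\le2\psi(T)+M_0(\mathbf 1_{P\cap L})\le2F(y)-\mathcal E+\delta\le1+3\delta-\mathcal E.$$
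Moreover, $g(P\cap L)\le1$, and $M_0(x)-M_\lambda(x)\le4\lambda F(y)\le3\lambda$ for every $\lambda\in\mathcal L$. Since $3\delta<\sigma_m$, Lemma 5 applies to $P\cap L$. We obtain
$$F(y)\ge\tfrac12-\delta,\qquad F(y\vee\tfrac12\mathbf 1_P)\le\psi(T)+\tfrac12g(P\cap L)+\mathcal O(\eta)\le\tfrac12+\mathcal O(\eta).$$

By Lemma 6, with probability at least $1/2$, the set $P\cap U$ has value $1-\mathcal O(\sqrt\eta)$ and defines an $\mathcal O(\sqrt\eta)$-extremal partition of the instance in Step 3. For small $\eta$, this partition is $t_0^3$-extremal. By Theorem 3, all cuts of the information graph agree with $f$ up to $\mathcal O(\kappa\eta^{1/14})$.

Adding or deleting at most $k$ of the $mk$ copies changes a cut by $\mathcal O(\eta)$. By Theorem 7, repeated to amplify its success probability, Step 3 therefore stores a placement of value
$$0.85-\mathcal O(\kappa\eta^{1/14}).$$
This exceeds $0.8$ for a suitable $m=\mathcal O(\kappa^{14})$.

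It remains to estimate the expectations. Each is a mean of samples that can be computed from polynomially many entropy queries and have absolute value at most $\mathrm{poly}(n)f_{\max}$. Polynomially many samples give error $\delta^2f_{\max}/n^2$, with total failure probability at most $\delta^2$. The slack in the comparisons above absorbs these errors. In Step 2, replace $\psi(U)$ by the average of $f(U\cap R)$ over fixed independent random halves $R$. This average is submodular. Hoeffding's inequality and a union bound make it accurate for all $U\subseteq\mathcal S$ at once.

Taking the best result of $\mathcal O(1/\delta)$ independent runs proves the theorem with $c(\kappa)=\delta/2$. ∎

**Proof [Corollary 9]** Normalize $\mathrm{OPT}=1$, merge $V\setminus\mathcal S$, and let $t_0$ be a small absolute constant times $\kappa^{-2}$. Every cut gives a feasible placement, namely the side without the merged node. If $F(\frac12\mathbf 1)>\frac12+t_0^3$, repeated random cuts attain $\frac12+\frac12t_0^3$. Otherwise Theorem 3 applies, and the $0.878$-approximation of Goemans and Williamson gives value at least $0.8$. ∎

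**Proof [Corollary 10]** The proof of Corollary 9 uses the model only through submodularity of $H$ and inequality (1). Given a symmetric submodular $f$ with $f(\emptyset)=0$, put
$$H(A)=\tfrac12f(A)+\tfrac12\sum_{i\in A}f(\{i\}).$$
This function is monotone and submodular, and $H(A)+H(V\setminus A)-H(V)=f(A)$. If (1) held for all such functions, polynomially many value queries would give a fixed ratio above $1/2$ for unconstrained symmetric submodular maximization. Feige, Mirrokni and Vondrák (2011) prove that any such ratio requires exponentially many queries. ∎
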